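# Why Robust Generalization Needs Large Networks: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jin, Zhong, Hopcroft and Wang (2022) showed that a ReLU network may need exponentially many parameters to reach small robust test error, even on data that is linearly separable and well separated. Their proof passes through the VC dimension of neural networks, and so depends on Warren's theorem from real algebraic geometry. We give a short proof that uses only elementary calculus, linear algebra and a union bound. By continuity, the predictions of a network on a finite set can change only when its parameters meet the zero set of a single polynomial. Each pattern of predictions then yields a critical point of an explicit function, and a count of monomials bounds the number of these points. The proof allows arbitrary depth, unbounded real weights and every $\ell_p$ norm. It also raises the exponent in the size bound from $(d-1)/6$ to $(d-1)/3$, and one further step gives $(d-1)/2$.

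## 1 Introduction

Accurate neural networks can often be fooled by very small changes to their inputs (Szegedy et al., 2013). Adversarial training (Madry et al., 2017) largely removes this weakness on the training set, yet much of it remains on test data (Rice et al., 2020). Overlap between the classes does not explain the gap, because common image data sets are well separated in the following sense (Yang et al., 2020).

**Definition 1.1 (Separated data).** Sets $A,B\subset\mathbb R^d$ are *$r$-separated* under the $\ell_p$ norm if $\|a-b\|_p\ge r$ for all $a\in A$ and $b\in B$.

Li et al. (2022) proposed an explanation based on expressive power. Their main result (Theorem 4.3 there) gives linearly separable, $2\epsilon$-separated sets in $[0,1]^d$ on which a small constant robust test error requires a ReLU network of size $\Omega((2\epsilon)^{-(d-1)/6})$.

The geometry behind this theorem is simple. The difficulty is to limit what a deep network with arbitrary real weights can do. Li et al. use a double-counting argument, the Sauer–Shelah lemma and the VC bound of Bartlett et al. (2019). That bound is proved by partitioning the parameter space layer by layer and applying a form of the theorem of Warren (1968) at each layer.

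This paper proves the theorem without any of these tools.

- In Section 2, we bound the number of sign patterns of a ReLU network from first principles, in two short lemmas.
- In Section 3, we deduce the theorem by choosing labels at random (Theorem 3.3). Sections 2 and 3.3 contain the whole proof.
- The same argument gives the exponent $(d-1)/2$ (Theorem 3.4). Together with the Sauer–Shelah lemma, it also recovers the version for general model classes (Theorem 3.5).

**Table 1: What each proof requires.**

| Task | Li et al. (2022) | Shortest route we know through existing results | This paper |
|---|---|---|---|
| Find hard labels | Double counting and Sauer–Shelah | Union bound | Union bound |
| Pass from networks to polynomials | VC bound, which tracks the sign of every neuron | Growth-function bound, which tracks the sign of every neuron | Zeros of the output only (Lemma 2.2) |
| Count regions of parameter space | Warren's theorem | Warren's theorem | One maximization and a count of monomials (Lemma 2.1) |

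### 1.1 Implications of our results

The original proof can be shortened by quoting a growth-function bound and taking a union bound, as in the middle column of Table 1. This leaves the hard part inside the quoted bound. The textbook proof of its algebraic input uses perturbation to general position, an induction over intersections of hypersurfaces, and Bézout's theorem (Anthony and Bartlett, 1999, Chapters 7–8).

Two observations remove that machinery. First, the output of a network is continuous in its parameters, so we never need to know where the hidden neurons switch. Second, we can afford to multiply all the relevant polynomials into one and count its regions crudely. The crude count has a direct proof that needs no general position. The improved exponent is a by-product, and it can also be derived from the known growth-function bounds.

### 1.2 Related works

**Network size and robustness.** The hard instance below, a grid whose points are pushed to either side of a hyperplane, is due to Li et al. (2022). Choosing labels by counting goes back to Shannon (1949), and Li et al. use an equivalent count of Hamming balls for their lower bound on manifolds. Li and Li (2023) give a related exponential lower bound in a study of robust overfitting. For robust memorization of finite samples, see Egosi et al. (2025) and Kim et al. (2025).

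**Capacity of neural networks.** The idea of fixing the branch taken at every nonlinearity, so that the output becomes a polynomial in the parameters, comes from Goldberg and Jerrum (1995). Lemma 2.2 is a bound of the kind proved by them and by Bartlett et al. (2019), and only its proof is different. These works rely on Warren's theorem, as does recent work such as Zhang (2026). The continuous, piecewise polynomial dependence on the parameters is well known; see Grigsby et al. (2022, Theorem 3.5).

**Regions cut out by polynomials.** Lemma 2.1 is a weak form of the classical bounds of Oleinik–Petrovsky, Milnor, Thom and Warren; see the appendix of Solymosi and Tao (2012). Its proof borrows a device from algorithmic real algebraic geometry: perturb by high even powers of the variables, so that the critical equations can be used to reduce monomials (Basu et al., 2006, Chapter 12; Basu, 2014, Section 2.2.3). We apply the device to an unconstrained maximum, where no infinitesimals or smoothness arguments are needed. The closing dimension count is in the spirit of the zero-pattern bound of Rónyai et al. (2001). Our contribution is to combine these ideas into a short and complete proof.

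### 1.3 Notations

Let $\sigma(t)=\max\{0,t\}$. A ReLU network alternates affine maps with coordinatewise applications of $\sigma$, and ends with an affine map to $\mathbb R$. Its size is the number of its nonzero connection weights. We write $\mathcal F_n$ for the class of functions on $\mathbb R^d$ computed by networks of size at most $n$ and any depth. Biases are not counted; counting them would only shrink the class. The value $\operatorname{sgn}(0)$ may be fixed as any of $-1,0,+1$. The last standard basis vector of $\mathbb R^d$ is $e_d$.

## 2 Small ReLU Nets Realize Few Sign Patterns

We begin with the only fact about polynomials that the proof needs.

**Lemma 2.1.** *Let $Q$ be a nonzero polynomial on $\mathbb R^W$ of degree at most $D$. Let $U_1,\dots,U_r\subset\mathbb R^W$ be disjoint nonempty open sets such that $Q$ vanishes on the boundary of each. Then $r\le(2D+1)^W$.*

*Proof.* Put $k=2D+1$. Each $U_i$ is open, so it contains a point where $Q\ne0$. Choose $\lambda>0$ so large that

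$$
F(\theta)=\lambda\,Q(\theta)^2-\frac1{k+1}\sum_{j=1}^W\theta_j^{\,k+1}
$$

is positive at these $r$ points. Since $k+1$ is even and exceeds $\deg Q^2$, we have $F(\theta)\to-\infty$ as $\|\theta\|\to\infty$. Hence $F$ attains a positive maximum over the closure of $U_i$, at some point $z_i$. On the boundary of $U_i$ we have $F\le0$, so $z_i\in U_i$ and $\nabla F(z_i)=0$. Thus $Z=\{z_1,\dots,z_r\}$ consists of $r$ distinct solutions of

$$
\theta_j^{\,k}=\lambda\,\partial_j(Q^2)(\theta),\qquad j=1,\dots,W. \tag{1}
$$

The right-hand sides have degree less than $k$. So any monomial with an exponent at least $k$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $k^W$ monomials whose exponents are all less than $k$.

Polynomials restrict to all functions on $Z$, because $\prod_{l\ne i}\|\theta-z_l\|_2^2$ vanishes at every point of $Z$ except $z_i$. These $k^W$ monomials therefore span a space of dimension $r$, and $r\le k^W$. ∎

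Fix points $x_1,\dots,x_m\in\mathbb R^d$. Call $v\in\{-1,+1\}^m$ a *pattern* of $\mathcal F_n$ if some $f\in\mathcal F_n$ satisfies $v_if(x_i)>0$ for all $i$.

**Lemma 2.2.** *The class $\mathcal F_n$ has at most $(4^{n+1}m)^{(n+1)(n+d+1)}$ patterns on any $m$ points.*

*Proof.* In a network of size at most $n$, at most $n$ hidden neurons have a nonzero outgoing weight, and the others can be deleted. List the remaining neurons layer by layer, adding unused ones if there are fewer than $n$. Every $f\in\mathcal F_n$ then has the form

$$
h_j=\sigma\big(a_j(x,h_1,\dots,h_{j-1})\big)\quad(1\le j\le n),\qquad f_\theta(x)=a_{n+1}(x,h_1,\dots,h_n). \tag{2}
$$

Here the $a_j$ are affine functions, and $\theta\in\mathbb R^W$ lists their $W\le(n+1)(n+d+1)$ coefficients.

For $s\in\{0,1\}^n$, replace the $j$-th activation in (2) by $t\mapsto s_jt$, for every $j$. The output at $x_i$ becomes a polynomial $q_{i,s}(\theta)$ of degree at most $n+1$. It is nonzero, since it equals the output bias plus terms that do not involve that bias. Hence

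$$
Q=\prod_{i=1}^m\ \prod_{s\in\{0,1\}^n}q_{i,s}
$$

is nonzero and has degree at most $2^n(n+1)m\le4^nm$. Since $\sigma(t)$ is always $0$ or $t$, each value $f_\theta(x_i)$ equals $q_{i,s}(\theta)$ for some $s$. In particular,

$$
f_\theta(x_i)=0\quad\Longrightarrow\quad Q(\theta)=0. \tag{3}
$$

For each pattern $v$, let $U_v=\{\theta: v_if_\theta(x_i)>0\text{ for all }i\}$. These sets are nonempty and disjoint. They are open because $f_\theta(x_i)$ is continuous in $\theta$. At a boundary point of $U_v$, the numbers $v_if_\theta(x_i)$ are all nonnegative but not all positive, so $Q$ vanishes there by (3). By Lemma 2.1, there are at most $(2\cdot4^nm+1)^W\le(4^{n+1}m)^W$ patterns. ∎

## 3 Hardness of Robust Generalization for Linearly Separable Data

### 3.1 Main result

Let $A,B\subset\mathbb R^d$ be disjoint. A point $x$ has label $y(x)=+1$ if it lies in $A$, and $y(x)=-1$ if it lies in $B$. We use the definitions of Li et al. (2022), specialized to the finite sets that we construct.

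**Definition 3.1 (Robust test error).** For a distribution $P$ on $A\cup B$ and a radius $\delta\ge0$, let

$$
\mathcal L_P^{p,\delta}(f)=P\big\{x:\ \operatorname{sgn}f(x')\ne y(x)\text{ for some }x'\text{ with }\|x'-x\|_p\le\delta\big\}.
$$

**Definition 3.2 (Balanced distribution).** A distribution $P$ on a finite set $S$ is *$\mu_0$-balanced* if $P(E)\ge\mu_0|E|/|S|$ for every $E\subset S$.

**Theorem 3.3.** *Let $0<\epsilon<\frac12$, $d\ge1$, $p\in[1,\infty]$, and*

$$
N_d=\Big\lfloor\tfrac1{64}(2\epsilon)^{-(d-1)/3}\Big\rfloor .
$$

*For every $c\in(0,1)$ there are nonempty finite sets $A,B\subset[0,1]^d$, linearly separable and $2\epsilon$-separated under the $\ell_p$ norm, such that every $\mu_0$-balanced distribution $P$ on $A\cup B$ satisfies*

$$
\inf\big\{\mathcal L_P^{p,c\epsilon}(f): f\in\mathcal F_{N_d}\big\}\ \ge\ \frac{\mu_0}{4}.
$$

Theorem 4.3 of Li et al. asserts this for a small constant $\epsilon$ and $p\in\{2,\infty\}$, with some $N_d=\Omega((2\epsilon)^{-(d-1)/6})$ and some universal constant in place of $\frac14$. Theorem 3.3 therefore implies it in full.

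### 3.2 A larger exponent and more general models

The next two results are not needed for Theorem 3.3. Each changes only the first step of its proof, as shown in Appendix A. The first uses the fact that most of the weights in (2) are zero.

**Theorem 3.4.** *Theorem 3.3 remains true with $N_d=\big\lfloor\frac1{64}(2\epsilon)^{-(d-1)/2}\big\rfloor$.*

**Theorem 3.5.** *Theorem 3.3 remains true if $\mathcal F_{N_d}$ is replaced by any class of functions $\mathbb R^d\to\{-1,+1\}$ of VC dimension at most $k$, where $1\le k\le\frac1{64}(2\epsilon)^{-(d-1)}$.*

In particular, models whose VC dimension is polynomial in the number of parameters need $\exp(\Omega(d))$ parameters. This is Theorem 4.5 of Li et al.

### 3.3 Proof of Theorem 3.3

Write $n=N_d$. If $n=0$, then $\mathcal F_n$ contains only constants, and we may take $A=\{(1,\dots,1)\}$ and $B=\{(0,\dots,0)\}$. So assume $n\ge1$. Let $x_1,\dots,x_m$ be the points of the grid

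$$
\Big\{0,\,2\epsilon,\,\dots,\,2\epsilon\big\lfloor\tfrac1{2\epsilon}\big\rfloor\Big\}^{d-1}\times\Big\{\tfrac12\Big\}.
$$

Then $m\ge(2\epsilon)^{-(d-1)}$ and $m\ge2^{d-1}$.

**Step 1: There are few patterns.** Let $V$ be the set of patterns of $\mathcal F_n$ on the grid. Put $u=2n+2+\log_2m$ and $t=m^{1/3}$. Since $t\ge64n\ge64$,

$$
u\le\frac t{32}+2+3\log_2t\le\frac t2 .
$$

Also $n+d+1\le u$, because $d\le1+\log_2m$. Lemma 2.2 now gives $|V|\le2^{u^3}\le2^{m/8}$.

**Step 2: Some labeling is far from every pattern.** Choose $y\in\{-1,+1\}^m$ uniformly at random. For a fixed $v$, let $\Delta$ be the number of indices with $y_i\ne v_i$. By Markov's inequality,

$$
\Pr[\Delta\le m/4]\le3^{m/4}\,\mathbb E\,3^{-\Delta}=3^{m/4}\Big(\frac23\Big)^m=\Big(\frac{256}{729}\Big)^{m/8}<2^{-m/8}.
$$

By the union bound, some $y$ differs from every $v\in V$ in more than $m/4$ places. For this $y$, every $f\in\mathcal F_n$ satisfies

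$$
\operatorname{sgn}f(x_i)\ne y_i\quad\text{for more than }m/4\text{ indices }i. \tag{4}
$$

If $f$ vanishes at a grid point, we obtain (4) by first shifting its output bias slightly, downward if $\operatorname{sgn}(0)=-1$ and upward otherwise. This removes all zeros on the grid and creates no new error.

**Step 3: Move each point toward its label.** Define

$$
A=\{x_i+c\epsilon\,e_d: y_i=+1\},\qquad B=\{x_i-c\epsilon\,e_d: y_i=-1\}.
$$

These sets lie in $[0,1]^d$, strictly on opposite sides of the hyperplane that contains the grid. Both are nonempty, because $V$ contains the two constant vectors. Any two of the $m$ points differ by at least $2\epsilon$ in one of the first $d-1$ coordinates, so $A$ and $B$ are $2\epsilon$-separated under every $\ell_p$ norm.

The $i$-th data point has label $y_i$ and lies at $\ell_p$ distance $c\epsilon$ from $x_i$. So each index in (4) gives a data point at which $f$ makes a robust error. Each data point has mass at least $\mu_0/m$, and therefore $\mathcal L_P^{p,c\epsilon}(f)\ge\mu_0/4$. ∎

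## 4 Conclusion

The exponential lower bound of Li et al. (2022) follows from three elementary facts. Distinct patterns of a network give distinct solutions of the system (1). That system has few solutions. Some labeling is far from every member of a small set of patterns. As in the original proof, the hard labels are found by counting, and the argument does not say whether natural data sets are equally hard.

## Appendix A: Proofs for Section 3.2

Both proofs use the grid of Section 3.3. It suffices to establish the bound $|V|\le2^{m/8}$ of Step 1, after which Steps 2 and 3 apply unchanged.

### A.1 Proof of Theorem 3.4

As before, assume $n=N_d\ge1$ and put $u=2n+2+\log_2m$. Then $u\ge4$, so $W\le u^2\le2^u$.

A function in $\mathcal F_n$ uses at most $n$ of the weights in (2). Choose $n$ weight positions, in one of at most $W^n$ ways, and set all other weights to zero. This leaves $2n+1$ free parameters, including the output bias. The proof of Lemma 2.2, applied to these parameters, gives at most $2^{u(2n+1)}$ patterns for each choice. Hence

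$$
\log_2|V|\le(3n+1)u\le\tfrac32u^2 .
$$

Now $t=\sqrt m$ satisfies $t\ge64n\ge64$, so $u\le t/32+2+2\log_2t\le t/4$. Therefore $\log_2|V|\le3m/32\le m/8$. ∎

### A.2 Proof of Theorem 3.5

The Sauer–Shelah lemma (Sauer, 1972) states that a class of VC dimension at most $k$ has at most $\sum_{i\le k}\binom mi$ patterns on any $m$ points. Put $\kappa=m/64$, so that $1\le k\le\kappa$. Then

$$
\sum_{i\le k}\binom mi\le64^{\kappa}\sum_{i=0}^m\binom mi64^{-i}=64^\kappa\Big(1+\frac1{64}\Big)^m\le(64e)^\kappa .
$$

Let $V$ consist of the patterns of the class on the grid, together with the two constant vectors. Then $|V|\le(64e)^\kappa+2\le256^\kappa=2^{m/8}$. ∎
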